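# A short proof of weak convergence of the projected subgradient method in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Alber, Iusem and Solodov for the projected $\varepsilon_k$-subgradient method. The objective is a real-valued continuous convex function on a Hilbert space, and the feasible set is nonempty, closed and convex. The normalized stepsizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and $\varepsilon_k\le\mu\alpha_k$ for a constant $\mu$. We show that every infinite sequence produced by the method has the optimal value as the lower limit of its objective values. Such a sequence converges weakly to a minimizer if there is one, and tends to infinity in norm otherwise. The proof uses a single estimate three times. Its main step compares each iterate with the most recent iterate lying in a fixed level set. No boundedness assumption on subgradients is needed.

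*Keywords:* Convex optimization; Nonsmooth optimization; Projected subgradient method; Weak convergence

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $f:H\to\mathbb R$ be convex and continuous. This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$

We write $f^*\in[-\infty,\infty)$ for its optimal value and $S^*$ for its solution set, which may be empty.

Alber, Iusem and Solodov [1, Theorem 1] studied the projected subgradient method for (1) with approximate subgradients and with normalized stepsizes that are square summable but not summable. Assuming that the approximate subdifferentials are bounded on bounded sets, they proved that an infinite sequence of iterates $\{x^k\}$ satisfies $\liminf f(x^k)=f^*$, converges weakly to a solution if $S^*\ne\emptyset$, and is unbounded if $S^*=\emptyset$.

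The difficult point is that *every* weak accumulation point is a solution, since the values $f(x^k)$ need not decrease. In [1] this is obtained by controlling the oscillations of these values. We avoid studying the oscillations. Up to a summable error, a subgradient step does not increase the squared distance to any feasible point that is at least as good as the current one. Hence, after leaving a level set, the sequence stays close to the last point it visited there until it returns. It is therefore asymptotic to each level set that it visits infinitely often, and level sets are weakly closed.

The resulting proof has three features.

1. It rests on one estimate. It needs no auxiliary lemma on numerical series and no bound on $f(x^{k+1})-f(x^k)$.
2. Apart from three textbook facts on Hilbert spaces, listed in Proposition 1, it is self-contained.
3. It gives slightly more than [1, Theorem 1]. The boundedness assumption on subdifferentials and the monotonicity of the tolerances $\varepsilon_k$ are dropped, and unboundedness is improved to $\|x^k\|\to\infty$.

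Section 2 states the algorithm and discusses earlier arguments. Section 3 contains the proof.

## 2. Statement of the algorithm and discussion of related proofs

For $\varepsilon\ge0$, the set $\partial_\varepsilon f(x)$ consists of the vectors $u\in H$ such that

$$f(z)-f(x)\ge\langle u,z-x\rangle-\varepsilon\quad\text{for all }z\in H, \tag{2}$$

and $\partial f=\partial_0f$. Fix $\mu>0$ and nonnegative sequences $\{\alpha_k\}$, $\{\varepsilon_k\}$ with

$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty,\qquad\varepsilon_k\le\mu\alpha_k\ \text{ for all }k. \tag{3}$$

Let $P_C$ denote the orthogonal projection onto $C$. The algorithm of [1] is the following.

*Initialization.* Choose $x^0\in H$.

*Iterative step.* Stop if $0\in\partial f(x^k)$. If not, choose a nonzero $u^k\in\partial_{\varepsilon_k}f(x^k)$ and set

$$\eta_k=\max\{1,\|u^k\|\},\qquad x^{k+1}=P_C\Big(x^k-\frac{\alpha_k}{\eta_k}u^k\Big). \tag{4}$$

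All iterates with $k\ge1$ are feasible. One degenerate case has to be excluded, here and implicitly in [1]: the algorithm may stop at once at a point $x^0\notin C$, which is then not a solution. This happens for $f(x)=x^2$, $C=[1,2]$ and $x^0=0$. It cannot happen if $x^0\in C$.

In [1] it is also assumed that $\{\varepsilon_k\}$ is nonincreasing and that

(A) $\partial_\varepsilon f$ is bounded on bounded sets.

We use neither assumption in Theorem 1. As shown in [1], condition (A) can fail in infinite dimension.

We turn to earlier proofs. In finite dimension, one optimal accumulation point is enough to force convergence, and the argument is short; see Correa and Lemaréchal [5]. In a Hilbert space, the proof in [1] runs as follows, with $\beta_k=f(x^k)-f^*$ and $S^*\neq\emptyset$. Quasi-Fejér convergence bounds the iterates, and (A) then bounds the subgradients. This yields $\sum\alpha_k\beta_k<\infty$ and a bound of order $\alpha_k$ on the increments of $\beta_k$. A separate result on series [1, Proposition 2], proved by following the crossings of $\beta_k$ between two levels, gives $\beta_k\to0$. Weak lower semicontinuity and uniqueness of the weak accumulation point finish the proof.

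The one-step inequality in [1] has a much shorter derivation, which is standard and which we also use. Versions of it for proximal extensions appear in Bello Cruz [3] and in Lin, Rosasco, Villa and Zhou [8]. The passage to optimality of all weak accumulation points is the more substantial part. For instance, the stochastic extension of Geiersbach and Pflug [6] still relies on a version of the crossing lemma. In our proof, the subgradient bound, the summability of $\alpha_k\beta_k$, the increment bound and the crossing lemma are all replaced by inequality (8) below.

The individual devices that we use are known.

- Testing the subgradient inequality on a ball inside a level set goes back to Polyak [10] and Shor [12]. Shor also uses excursions from a level set, in finite dimension and with a bounded solution set.
- Taking an earlier iterate as the comparison point is common in last-iterate estimates; see Shamir and Zhang [11] and [8].
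- The closest device to our main step is in Beretta, Cesari, Colomboni and Paudice [4]. They use the last visits of $f(x^k)$ to intervals of values to obtain rates for Lipschitz functions in $\mathbb R^d$ with a constant stepsize.
- The argument for uniqueness of the weak accumulation point is Opial's [9].

Finally, Kiwiel [7] proved weak convergence of a subgradient projection method with such stepsizes for quasiconvex objectives in a Hilbert space, under regularity conditions. We have not compared his proofs with ours in detail, and we claim no priority for the refinements in item 3 of the Introduction. What we offer is the short route to the theorem through (8), which we have not seen used for this purpose.

## 3. Convergence analysis

By a weak accumulation point we mean the weak limit of a subsequence. We need the following standard facts; see [2, Chapters 2–4].

**Proposition 1.**

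(i) *$\|P_C(z)-y\|\le\|z-y\|$ for all $z\in H$ and $y\in C$.*

(ii) *Closed convex subsets of $H$ are weakly closed.*

(iii) *A bounded sequence in $H$ has a weak accumulation point, and it converges weakly if it has only one.*

Let $B(y,\delta)$ be the closed ball with center $y$ and radius $\delta\ge0$, and put

$$r_m=(1+2\mu)\sum_{k=m}^\infty\alpha_k^2 .$$

By (3), $r_m\to0$. The next lemma is the only place where the iteration (4) is analyzed.

**Lemma 1.** *Suppose that the algorithm generates an infinite sequence. Let $y\in C$, $\delta\ge0$ and $m\le n$. If $f+\delta\le f(x^k)$ on $B(y,\delta)$ for every $k$ with $m\le k<n$, then*

$$\|x^n-y\|^2+2\delta\sum_{k=m}^{n-1}\alpha_k\le\|x^m-y\|^2+r_m. \tag{5}$$

For $\delta=0$, the hypothesis is just $f(y)\le f(x^k)$ for $m\le k<n$.

**Proof.** Let $m\le k<n$. Applying (2) at $x^k$ with $z=y+\delta u^k/\|u^k\|\in B(y,\delta)$ gives

$$\langle u^k,x^k-y\rangle\ge\delta\|u^k\|+\delta-\varepsilon_k\ge(\delta-\mu\alpha_k)\,\eta_k, \tag{6}$$

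where the second inequality uses $1\le\eta_k\le1+\|u^k\|$ and (3). By Proposition 1(i), the bound $\|u^k\|\le\eta_k$ and (6),

$$\begin{aligned}\|x^{k+1}-y\|^2&\le\|x^k-y\|^2-2\frac{\alpha_k}{\eta_k}\langle u^k,x^k-y\rangle+\alpha_k^2\\&\le\|x^k-y\|^2-2\delta\alpha_k+(1+2\mu)\alpha_k^2.\end{aligned} \tag{7}$$

Summing over $k$ gives (5). □

We can now prove the main result.

**Theorem 1.** *Let $f$ and $C$ be as in (1), assume (3), and suppose that the algorithm does not stop at an infeasible $x^0$.*

(i) *If the sequence $\{x^k\}$ is infinite, then $\liminf_{k\to\infty}f(x^k)=f^*$.*

(ii) *If $S^*\ne\emptyset$, then either the algorithm stops at a point of $S^*$, or $\{x^k\}$ is infinite and converges weakly to a point of $S^*$.*

(iii) *If $S^*=\emptyset$, then $\{x^k\}$ is infinite and $\|x^k\|\to\infty$.*

**Proof.** If the algorithm stops at $x^k$, then $x^k$ is feasible and minimizes $f$ over $H$, so $x^k\in S^*$. We may therefore assume that the sequence is infinite. For real $\lambda>f^*$, let

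$$L_\lambda=\{x\in C: f(x)\le\lambda\}.$$

These sets are closed and convex, and their intersection is $S^*$.

*Step 1: each $L_\lambda$ is visited infinitely often.* Choose $y\in C$ with $f(y)<\lambda$. By continuity, there is $\delta>0$ such that $f+\delta\le\lambda$ on $B(y,\delta)$. If $f(x^k)>\lambda$ for all $k$ from some index $m$ on, then (5) holds for all $n\ge m$, contradicting $\sum\alpha_k=\infty$. Since $x^k\in C$ for $k\ge1$, this proves the claim and also (i).

*Step 2: every weak accumulation point lies in $S^*$.* Fix $\lambda>f^*$. For large $n$, let $m(n)$ be the last index $k\le n$ with $x^k\in L_\lambda$. By Step 1, $m(n)\to\infty$. Since $f(x^{m(n)})\le\lambda<f(x^k)$ for $m(n)<k\le n$, Lemma 1 applies with $m=m(n)$, $y=x^{m(n)}$ and $\delta=0$. It gives

$$\|x^n-x^{m(n)}\|^2\le r_{m(n)}\to0. \tag{8}$$

Thus every weak accumulation point of $\{x^n\}$ is one of $\{x^{m(n)}\}\subset L_\lambda$, and lies in $L_\lambda$ by Proposition 1(ii). As $\lambda>f^*$ is arbitrary, it lies in $S^*$. In particular, if $S^*=\emptyset$, then no subsequence is bounded, by Proposition 1(iii). This proves (iii).

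*Step 3: if $S^*\ne\emptyset$, the sequence converges weakly.* For $y\in S^*$, Lemma 1 with $\delta=0$ gives

$$\|x^n-y\|^2\le\|x^m-y\|^2+r_m\qquad(n\ge m\ge1).$$

So $\{x^k\}$ is bounded. Taking the upper limit in $n$ and then the lower limit in $m$ shows that $\|x^k-y\|^2$ converges. Now let $y$ and $z$ be weak accumulation points. Both lie in $S^*$ by Step 2, so

$$2\langle x^k,y-z\rangle=\|x^k-z\|^2-\|x^k-y\|^2+\|y\|^2-\|z\|^2$$

converges. Computing its limit along the two subsequences gives $\langle y,y-z\rangle=\langle z,y-z\rangle$, that is, $y=z$. Proposition 1(iii) now yields (ii). □

We close with a comment on objective values. In [1], the relation $f(x^k)\to f^*$ is an intermediate step toward weak convergence. Our proof does not use it, and we do not assert it without some bound on the subgradients. With such a bound, it follows directly from (8).

**Corollary 1.** *Assume (3), and suppose that $\{x^k\}$ is infinite and $\{u^k\}$ is bounded. Then $f(x^k)\to f^*$. The boundedness of $\{u^k\}$ holds, in particular, if (A) is satisfied and $S^*\ne\emptyset$.*

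**Proof.** Fix $\lambda>f^*$ and define $m(n)$ as in Step 2. By (2), (3) and (8), for large $n$,

$$f(x^n)\le f(x^{m(n)})+\langle u^n,x^n-x^{m(n)}\rangle+\varepsilon_n\le\lambda+\|u^n\|\sqrt{r_{m(n)}}+\mu\alpha_n .$$

The right-hand side tends to $\lambda$. Hence $\limsup f(x^n)\le f^*$, and Theorem 1(i) gives the first claim. If $S^*\ne\emptyset$, then $\{x^k\}$ is bounded by Step 3. Moreover, $u^k\in\partial_{\bar\varepsilon}f(x^k)$ with $\bar\varepsilon=\sup_k\varepsilon_k<\infty$, so (A) bounds $\{u^k\}$. □
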